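# Conditional marginal expected shortfall from rounded data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goegebeur, Guillou, Ho and Qin (2021) estimate the conditional marginal expected shortfall of a heavy-tailed, asymptotically dependent pair at a polynomial rate, assuming exact observations. We determine how much of this survives rounding to a fixed number of significant digits. We assume Pareto-type margins with parameters Lipschitz in the covariate, a first tail index below one, a uniform second order condition, and polynomially small levels.

If one response is rounded, a polynomial rate remains attainable. If both are, the minimax risk is governed by the rational approximations of the ratio of the two tail indices. For Pareto margins free of the covariate, we find this risk with its leading constant, up to replacing the sample size $n$ by $n^{1\pm\varepsilon}$. It has a positive limit if the ratio is rational, and is of order $(\ln n)^{-2}$ if the ratio is badly approximable. If the ratio moves with the covariate at a speed bounded below, and the tail copula is $\nu$-Hölder in the covariate, the minimax risk in supremum norm is of exact order $(\ln n)^{-\nu}$. The integrated risk is then of exact order $(\ln n)^{-2/(2-\nu)}$ for $\nu<1$, and $\ln\ln n/(\ln n)^2$ for $\nu=1$.

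## 1 Introduction

The marginal expected shortfall (MES) is the mean loss on one risk when a second risk is extreme. Acharya et al. (2017) proposed it as a measure of systemic risk, and its extreme value theory goes back to Cai et al. (2015). See also Cai and Musta (2020) for asymptotic independence, and Padoan et al. (2023) for multivariate regular variation.

Goegebeur et al. (2021) brought in a covariate. Let $Y^{(1)},Y^{(2)}$ be positive responses and $X\in\mathbb R^d$. Write $\overline F_j(\cdot|x)$, $U_j(\cdot|x)$ and $\gamma_j(x)$ for the conditional survival function, tail quantile function and tail index of $Y^{(j)}$. The conditional MES is
$$\theta_p(x)=\mathbb E\big[Y^{(1)}\,\big|\,Y^{(2)}\ge U_2(1/p|x),\,X=x\big].$$
Their Theorem 2.3 shows that a kernel estimator is asymptotically normal at intermediate levels $p$, at a rate which is a power of $n$. Smaller levels are reached by extrapolation in Goegebeur et al. (2023).

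These results require responses recorded on a continuous scale. Yet monetary amounts are often rounded, and Goegebeur et al. (2021, Section 4.2) report repeated values of the insured capital in their own flood data. We ask how far their result can be extended to data with such ties. Rounding to significant digits is the delicate case, because its relative error does not vanish in the tail.

The answer depends on the arithmetic of
$$\omega(x):=\gamma_1(x)/\gamma_2(x).$$
Asymptotically, $\theta_p(x)$ is proportional to an integral of the conditional tail copula $s\mapsto R(s,1|x)$. A pair of rounding boundaries $(y_1,y_2)$ reveals this function only at $s=\overline F_1(y_1|x)/\overline F_2(y_2|x)$. Multiplying $y_1$ by ten shifts $\ln s$ by one period, and multiplying $y_2$ by ten shifts it by $\omega(x)$ periods. A sample reaches about $\ln n$ decades. We therefore face a quadrature problem whose nodes come from a short orbit of the rotation by $\omega(x)$. The covariate can help, because the nodes move when $x$ moves.

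We know of no earlier risk bound for the MES from rounded data, with or without covariates. Tail index estimation from lattice or binned data is studied by Matsui et al. (2013) and Virkar and Clauset (2014). Genest and Nešlehová (2007) discuss the non-identifiability of copulas from discrete data.

Several ideas below have precedents elsewhere. Arithmetic conditions appear in the estimation of periodic functions (Hall et al. 2000) and in boxcar deconvolution (Johnstone and Raimondo 2004). The inverse square rate for integrating convex functions is classical (see Novak 1993). Our estimator follows the midpoint principle of optimal recovery (see Donoho 1994), and the covariate plays the part of a dither signal (Schuchman 1964).

Section 2 contains the model, the estimator and the risk bounds. Section 3 gives examples and Section 4 some closing remarks. The proofs are collected in Section 5.

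## 2 Estimator and minimax risk

Fix a base $b>1$ and, for $j=1,2$, a non-empty set $\mathcal U_j\subset\mathbb R$ with $\mathcal U_j+1=\mathcal U_j$ and $m_j<\infty$ points in $[0,1)$. The points $b^u$, $u\in\mathcal U_j$, cut $(0,\infty)$ into cells. For $n$ independent copies of $(Y^{(1)},Y^{(2)},X)$, we record $X$ and the cell of each response. Rounding up, down or to the nearest number with a given number of significant digits is of this form, with $b=10$.

The target is $\theta_p(x)$ for the unrounded responses. We assume $n^{-1/\alpha}\le p\le n^{-\alpha}$ for a fixed $\alpha\in(0,1)$, which allows both intermediate and extreme levels.

Fix $M\ge2$, $\rho\in(0,1]$, $0<\bar\gamma<\beta\le1$ and $\nu\in(0,1]\cup\{\infty\}$.

**Assumption ($\mathcal D^*$)** *The covariate has a density $f_X\ge1/M$ on $S_X=[0,1]^d$. For $j=1,2$ and $x\in S_X$, the function $\overline F_j(\cdot|x)$ is continuous and*
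$$\Big|\ln\overline F_j(y|x)-\ln A_j(x)+\frac{\ln y}{\gamma_j(x)}\Big|\le My^{-\rho/\gamma_j(x)},\qquad y\ge1.$$
*The functions $\ln A_j$ and $\gamma_j$ are $M$-Lipschitz, with $|\ln A_j|\le M$, $1/M\le\gamma_j\le M$ and $\gamma_1\le\bar\gamma$.*

Let $V_j:=\overline F_j(Y^{(j)}|X)$ and, for $t\ge1$, let $r_t(s|x):=\mathbb P(V_1\le s/t\,|\,V_2\le1/t,\,X=x)$.

**Assumption ($\mathcal S^*$)** *There is a function $r$ with $r(1|x)\ge1/M$ such that, for all $s>0$, $t\ge1$ and $x,x'\in S_X$,*
$$|r_t(s|x)-r(s|x)|\le Mt^{-\rho}(s^\beta\wedge1),\qquad|r(s|x)-r(s|x')|\le M\|x-x'\|^\nu(s^\beta\wedge1).$$
*The value $\nu=\infty$ means that $r$ does not depend on $x$. Terms with exponent $\nu$ are then read as zero.*

These are uniform versions of the conditions of Goegebeur et al. (2021). In their notation $r(s|x)=R(s,1|x)$, and ($\mathcal S^*$) with $\nu=\infty$ implies their Assumption ($\mathcal S$). We denote by $\mathcal P$ the class of laws satisfying ($\mathcal D^*$) and ($\mathcal S^*$). Some results also use the following condition.

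**Assumption ($\mathcal G$)** *$|\omega(x)-\omega(x')|\ge\|x-x'\|/M$ whenever $x$ and $x'$ differ only in their first coordinate.*

We now define the estimator. The first order approximation of $\theta_p(x)$, due to Cai et al. (2015), is
$$\vartheta_p(x):=\big(A_1(x)/p\big)^{\gamma_1(x)}\,\Psi_{\gamma_1(x)}\big(r(\cdot|x)\big),\qquad\Psi_\gamma(f):=\gamma\int_0^\infty f(s)s^{-\gamma-1}ds.$$
Let $\mathcal E_n$ be the finite family of observable events $\{X\in B,\ Y^{(1)}\ge y_1,\ Y^{(2)}\ge y_2\}$, where $B$ is a dyadic cube of side at least $1/n$ and $y_j\in\{0\}\cup\{b^u:u\in\mathcal U_j\cap[0,n]\}$. With $\mathbb P_n$ the empirical measure, put
$$\mathcal C_n:=\Big\{Q\in\mathcal P:\ \max_{E\in\mathcal E_n}\big|\sqrt{\mathbb P_n(E)}-\sqrt{Q(E)}\big|\le\frac{\ln n}{\sqrt n}\Big\}.$$
Our estimator is
$$\hat\theta_p(x):=\Big(\inf_{Q\in\mathcal C_n}\vartheta_p^Q(x)\ \sup_{Q\in\mathcal C_n}\vartheta^Q_p(x)\Big)^{1/2},$$
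with $\hat\theta_p=1$ if $\mathcal C_n$ is empty. It is a function of finitely many counts and is continuous in $x$, so it is measurable.

Two quantities determine its accuracy. For an integer $J\ge1$, let $w(J|x)$ be the largest gap in the periodic set
$$\Big\{\frac{\ln b}{\gamma_1(x)}\big(v\,\omega(x)-u\big):\ u\in\mathcal U_1,\ v\in\mathcal U_2\cap[0,J)\Big\}.\tag{2.1}$$
For a fixed $\varepsilon\in(0,1)$, let $w_n^\pm(x)$ be its value at $J=\lfloor(1\pm\varepsilon)\gamma_2(x)\log_bn\rfloor$. Next, let
$$\Lambda_\gamma(w):=\max_{0\le\lambda\le1}\ln\frac{(1-\lambda+\lambda e^w)^{1-\gamma}}{1-\lambda+\lambda e^{(1-\gamma)w}}.$$
The number $e^{-\Lambda_\gamma(w)}$ is a generalized Kantorovich constant (see Furuta et al. 2005). We have $\Lambda_\gamma(w)\sim\gamma(1-\gamma)w^2/8$ as $w\to0$.

Below, $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

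**Theorem 2.1.** *Let $n$ be large. The grids may depend on $n$, provided $m_1,m_2\le n$. For every $P\in\mathcal P$, with probability at least $1-1/n$, we have for all $x\in S_X$*
$$\Big|\ln\frac{\hat\theta_p(x)}{\theta_p(x)}\Big|\le\frac12\Lambda_{\gamma_1(x)}\big(w_n^-(x)\big)+Cn^{-c}.\tag{2.2}$$
*If $P$ satisfies ($\mathcal G$), then on the same event*
$$\Big|\ln\frac{\hat\theta_p(x)}{\theta_p(x)}\Big|\le C\Big(\frac{w_n^-(x)}{\ln n}\Big)^\nu+Cn^{-c}.\tag{2.3}$$
*The left-hand side never exceeds $C\ln n$. The constants do not depend on $P$ or on the grids.*

This gives a polynomial rate in two situations. If either response is recorded exactly, we may round it ourselves with $\mathcal U_j=\mathbb Z/n$. Then $w_n^-\le C/n$ and the error is $O(n^{-c})$. The error is also $O(n^{-c})$ when both responses are rounded, provided ($\mathcal G$) holds and $\nu=\infty$.

From now on both grids are fixed. Fix also a design density and margins satisfying ($\mathcal D^*$), and define
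$$\mathcal R_n(x):=\inf_{\tilde\theta}\sup_P\mathbb E_P\big|\ln\big(\tilde\theta(x)/\theta_p(x)\big)\big|.$$
The supremum is over the laws in $\mathcal P$ with this design and these margins. The infimum is over all estimators based on the recorded data. Thus competing estimators may know the design and the margins, whereas $\hat\theta_p$ does not. The risks $\mathcal R_n^\infty$ and $\mathcal R_n^1$ are defined in the same way, with the supremum or the integral over $x\in S_X$ inside the expectation.

**Theorem 2.2.** *Let $\overline F_j(y|x)=\min(1,A_jy^{-1/\gamma_j})$, with $A_j$ and $\gamma_j$ constant and $\gamma_1\le\bar\gamma$. Let $M$ be large enough in terms of $b$, $A_j$ and $\gamma_j$. Then, for every $\nu$, $x$ and $\varepsilon$,*
$$(1-o(1))\,\tfrac12\Lambda_{\gamma_1}(w_n^+)\le\mathcal R_n(x)\le(1+o(1))\,\tfrac12\Lambda_{\gamma_1}(w_n^-).$$
*If $\omega$ is rational with denominator $q$, then $\mathcal R_n(x)\to\frac12\Lambda_{\gamma_1}(w(q))>0$. In that case two laws in $\mathcal P$ generate identically distributed recorded data, while their values of $\theta_p$ differ by the factor $\exp\Lambda_{\gamma_1}(w(q))$ for all small $p$.*

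With a uniform design, the laws used for this lower bound satisfy Assumptions ($\mathcal D$), ($\mathcal H$), ($\mathcal R$) and ($\mathcal S$) of Goegebeur et al. (2021), with ($\mathcal D$) read on the support of the margins. So the loss is caused by rounding alone.

We turn to general margins. Let $\langle t\rangle$ be the distance from $t$ to the nearest integer, and put
$$q(N,\omega):=\min\{q\in\mathbb N:\langle q\omega\rangle\le1/N\},\qquad\psi_n(q):=\min\{q^{-2},(q\ln n)^{-\nu}\}.$$
By Dirichlet's theorem, $q(N,\omega)\le N$ for $N\ge1$.

**Theorem 2.3.** *Let $\nu\le1$, and fix any design density and margins satisfying ($\mathcal D^*$). There is a constant $K$ such that, for $n$ large, $\mathcal P$ contains two laws $P_0,P_1$ with this design and these margins, whose recorded samples are at total variation distance at most $1/n$, and for which*
$$\ln\frac{\theta_p^{P_1}(x)}{\theta_p^{P_0}(x)}\ge c\,\psi_n\big(q(K\ln n,\omega(x))\big)\qquad\text{for all }x\in S_X.$$
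*If $\omega$ is constant, $\psi_n(q)$ can be replaced by $q^{-2}$.*

Recall that $\omega$ is badly approximable if $\inf_{q\ge1}q\langle q\omega\rangle>0$.

**Corollary 2.1.** *Let $\nu\le1$, and fix a design density and margins satisfying ($\mathcal D^*$) and ($\mathcal G$).*

*(i) There is a constant $K$ such that, for $n$ large and all $x$,*
$$c\,\psi_n\big(q(K\ln n,\omega(x))\big)\le\mathcal R_n(x)\le C\,\psi_n\big(q(K^{-1}\ln n,\omega(x))\big).$$
*In particular, $\mathcal R_n(x)\asymp(\ln n)^{-\nu}$ if $\omega(x)$ is rational, $\mathcal R_n(x)\asymp(\ln n)^{-2}$ if $\omega(x)$ is badly approximable, and $\mathcal R_n(x)=(\ln n)^{-2+o(1)}$ for almost every $x$.*

*(ii) We have*
$$\mathcal R_n^\infty\asymp(\ln n)^{-\nu},\qquad\mathcal R_n^1\asymp\begin{cases}(\ln n)^{-2/(2-\nu)},&\nu<1,\\ (\ln\ln n)/(\ln n)^2,&\nu=1.\end{cases}$$

*If $\omega$ is constant instead of satisfying ($\mathcal G$), the two inequalities in (i) hold with $q^{-2}$ in place of $\psi_n(q)$. All the upper bounds are attained by $\hat\theta_p$.*

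## 3 Examples

**Example 1.** Model 1 of Goegebeur et al. (2021) has Fréchet margins with $\gamma_1=1/4$ and $\gamma_2=1/2$, so $\omega=1/2$. By Theorem 2.3, no estimator is uniformly consistent over the laws in $\mathcal P$ with these margins and $\nu\le1$, however many significant digits are kept.

For Pareto margins with the same indices and $\mathcal U_1=\mathcal U_2=\mathbb Z$, we have $w(2)=2\ln b$. The factor left undetermined in Theorem 2.2 is about $1.045$ for $b=2$, and about $1.51$ for $b=10$.

**Example 2.** In Theorem 2.2, take $\mathcal U_1=\mathcal U_2=\mathbb Z$ and $\omega=(\sqrt5-1)/2$. Let $\Phi_k$ be the Fibonacci numbers, with $\Phi_1=\Phi_2=1$. The three distance theorem (Sós 1958) gives $w(J)=\omega^{k-2}\ln b/\gamma_1$ for $\Phi_k\le J<\Phi_{k+1}$. Hence, for any fixed small $\delta>0$,
$$\mathcal R_n(x)\sim\frac{(1-\gamma_1)(\ln b)^2}{16\gamma_1}\,\omega^{2k-4}\qquad\text{as long as }(1+\delta)\Phi_k\le\gamma_2\log_bn\le(1-\delta)\Phi_{k+1}.$$
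The risk stays flat over long ranges of sample sizes, and drops when $\gamma_2\log_bn$ passes a Fibonacci number.

**Example 3.** The Burr margins in Model 3 of Goegebeur et al. (2021) have $\omega(x)=2e^{-0.2x}/\sin(0.3x)$. The derivative of this function does not vanish on $[2,7]$. After rescaling this interval, ($\mathcal D^*$) and ($\mathcal G$) hold, and Corollary 2.1 applies. At the dense set of points where $\omega(x)$ is rational, the risk is of order $(\ln n)^{-\nu}$. At almost every point it is $(\ln n)^{-2+o(1)}$.

## 4 Closing remarks

Under our assumptions, exact recording can be given up for one response without losing a polynomial rate, but in general not for both. The results have the following limits.

- We have not optimized the exponent $c$ in the polynomial cases. These include ties produced by rounding $Y^{(2)}$ alone, which is the variable with repeated values in the flood data.
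- The pointwise upper and lower bounds use different numbers of levels. In Theorem 2.2 these numbers differ by a factor arbitrarily close to one, and in Corollary 2.1(i) by a constant factor. The bounds can be far apart just when a very good rational approximation of $\omega$ stops being relevant. Corollary 2.1(ii) is not affected.
- The estimator serves to show that the lower bounds are sharp. It uses the constants defining $\mathcal P$, and we do not study its computation.
- Rounding to a fixed absolute precision is not covered, since its relative error vanishes in the tail.

## 5 Appendix

Throughout, $L:=\ln n$ and
$$z(u,v|x):=\ln\frac{A_1(x)}{A_2(x)}+\frac{\ln b}{\gamma_1(x)}\big(v\,\omega(x)-u\big).$$
This is the first order approximation of $\ln\{\overline F_1(b^u|x)/\overline F_2(b^v|x)\}$. By the *copula* of a law we mean the conditional distribution function $H(\cdot,\cdot|x)$ of $(V_1,V_2)$. Thus
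$$\mathbb P(Y^{(1)}\ge y_1,Y^{(2)}\ge y_2|X=x)=H\big(\overline F_1(y_1|x),\overline F_2(y_2|x)\,\big|\,x\big).$$

Under ($\mathcal S^*$), $tH(y_1/t,y_2/t|x)\to y_2r(y_1/y_2|x)$. Stable tail dependence functions are convex (de Haan and Ferreira 2006, Section 6.1.5), so $r(\cdot|x)$ is concave. It is also non-decreasing and bounded by $s\wedge1$. Consequently it is $1$-Lipschitz as a function of $\ln s$, and
$$r(s|x)=\int(s\wedge a)\,\mu_x(da)\tag{5.1}$$
for a positive measure $\mu_x$ on $(0,\infty)$.

In the first two lemmas, $\gamma\in[1/M,\bar\gamma]$.

**Lemma 5.1.** *(a) If $0\le D(s)\le C(s\wedge1)$ for all $s$, and $D\le\delta<1$ on $[\delta,1/\delta]$, then $\Psi_\gamma(D)\le C\delta^c$.*

*(b) Uniformly over $\mathcal P$ and $x$, the map $\gamma\mapsto\Psi_\gamma(r(\cdot|x))$ is Lipschitz with values in $[1/M,C]$, and $|\ln(\theta_p(x)/\vartheta_p(x))|\le Cp^c$ for small $p$.*

**Lemma 5.2.** *The function $\Lambda_\gamma$ is non-decreasing, positive on $(0,\infty)$, at most $\gamma(1-\gamma)w^2/8$, and equivalent to this bound as $w\to0$.*

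*Let $\mathcal Z\subset\mathbb R$ be periodic and locally finite, with largest gap $w$. Let $\Pi r$ be the piecewise linear interpolant of $r=r(\cdot|x)$ at the points $e^z$, $z\in\mathcal Z$. Then $0\le\Pi r\le r$ and $\Psi_\gamma(r)\le e^{\Lambda_\gamma(w)}\Psi_\gamma(\Pi r)$.*

Given $P\in\mathcal P$, call $u\in\mathcal U_j$ *usable at $x$* if $\varepsilon L/4\le u\ln b/\gamma_j(x)\le(1-\varepsilon/4)L$. Parameters without a superscript are those of $P$.

**Lemma 5.3.** *Let $n$ be large and $P,Q\in\mathcal C_n$. Then, for all $x$ and $j=1,2$,*
$$|\gamma_j^Q(x)-\gamma_j(x)|+|\ln A_j^Q(x)-\ln A_j(x)|\le Cn^{-c}.$$
*Moreover, $|r^Q(s|x)-r(s|x)|\le Cn^{-c}$ at $s=e^{z(u,v|x)}$ whenever $u\in\mathcal U_1$ and $v\in\mathcal U_2$ are usable at $x$.*

**Lemma 5.4.** *For all $J\ge1$ and $x$,*
$$\frac{\ln b}{\gamma_1(x)m_1m_2J}\le w(J|x)\le\frac{3\ln b}{\gamma_1(x)\,q(J,\omega(x))}.$$

**Lemma 5.5.** *Let $P_0,P_1$ have the same design and margins, and let $v^*\in\mathcal U_2$. Suppose that their copulas agree at $(\overline F_1(b^u|x),\overline F_2(b^v|x))$ for all $x$, all $u\in\mathcal U_1$ and all $v\in\mathcal U_2$ with $v\le v^*$. Then the recorded samples are at total variation distance at most $\tau:=n\sup_x\overline F_2(b^{v^*}|x)$. For any seminorm $|\cdot|_*$ and any estimator,*
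$$\max_{i=0,1}\mathbb E_{P_i}\big|\ln\tilde\theta-\ln\theta_p^{P_i}\big|_*\ge\frac{1-\tau}2\,\big|\ln\theta_p^{P_1}-\ln\theta_p^{P_0}\big|_*.$$

These lemmas are proved in Section 5.5.

### 5.1 Proof of Theorem 2.1

A binomial proportion $\hat\pi$ with mean $\pi$ satisfies $\mathbb P(|\sqrt{\hat\pi}-\sqrt\pi|>t)\le2e^{-nt^2}$ (Okamoto 1958). Since $\mathcal E_n$ has at most $Cn^{d+4}$ members, $P\in\mathcal C_n$ with probability at least $1-1/n$. Lemma 5.1(b) gives the deterministic bound $C\ln n$.

Assume that $P\in\mathcal C_n$, fix $x$, and write $\Psi=\Psi_{\gamma_1(x)}$. By Lemmas 5.1(b) and 5.3, every $Q\in\mathcal C_n$ satisfies
$$\ln\vartheta_p^Q(x)=\gamma_1(x)\ln(A_1(x)/p)+\ln\Psi(r^Q(\cdot|x))+O(n^{-c}).$$
The estimator is the midpoint, on the logarithmic scale, of an interval containing $\vartheta_p^P(x)$. Hence
$$\Big|\ln\frac{\hat\theta_p(x)}{\theta_p(x)}\Big|\le\frac12\sup_{Q,Q'\in\mathcal C_n}\ln\frac{\Psi(r^Q(\cdot|x))}{\Psi(r^{Q'}(\cdot|x))}+Cn^{-c}.\tag{5.2}$$

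Put $J=\lfloor(1-\varepsilon)\gamma_2(x)L/\ln b\rfloor$, $i_0=\lceil\varepsilon\gamma_2(x)L/(2\ln b)\rceil$ and
$$\mathcal Z:=\{z(u,v|x):u\in\mathcal U_1,\ v\in\mathcal U_2\cap[i_0,i_0+J)\}.\tag{5.3}$$
This is a translate of (2.1), so its largest gap is $w=w_n^-(x)\le M\ln b$. For the values of $v$ in (5.3),
$$\frac{\varepsilon L}2\le\frac{v\ln b}{\gamma_2(x)}\le\Big(1-\frac\varepsilon2\Big)L+O(1),\qquad\frac{u\ln b}{\gamma_1(x)}=\frac{v\ln b}{\gamma_2(x)}-z(u,v|x)+O(1).$$
So if $|z(u,v|x)|\le\varepsilon L/8$, then for large $n$ both $u$ and $v$ are usable at every point within distance $O(1/L)$ of $x$.

*Proof of (2.2).* Let $Q,Q'\in\mathcal C_n$. By Lemma 5.3, $|\Pi r^Q-\Pi r^{Q'}|\le Cn^{-c}$ when $|\ln s|\le\varepsilon L/8-w$. Lemmas 5.2 and 5.1(a) give, with $\Lambda=\Lambda_{\gamma_1(x)}(w)$,
$$\Psi(r^Q)\le e^\Lambda\Psi(\Pi r^Q)\le e^\Lambda\{\Psi(\Pi r^{Q'})+Cn^{-c}\}\le e^\Lambda\{\Psi(r^{Q'})+Cn^{-c}\}.$$
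As $\Psi(r^{Q'})\ge1/M$, inequality (5.2) yields (2.2).

*Proof of (2.3).* We show that every point $z$ of a long interval is a node at some covariate value close to $x$. Put $h=4M^2w/(\varepsilon L)$, which is at most $1/2$ for large $n$. Choose $x'\in S_X$ at distance $h$ from $x$ along the first coordinate.

Let $|z|\le c'L$, where $c'\le\varepsilon/16$, and consider a pair $(u,v)$ from (5.3) with $|z(u,v|x)-z|\le w$. Then $|v\omega(x)-u|\le C(1+|z|)$, and the Lipschitz conditions give
$$z(u,v|x')-z(u,v|x)=\frac{v\ln b}{\gamma_1(x')}\{\omega(x')-\omega(x)\}+O\big((1+|z|)h\big).$$
By ($\mathcal G$), the first term has modulus at least $\varepsilon Lh/(2M^2)=2w$. Its sign does not depend on $(u,v)$. If $c'$ is small enough, the remainder is at most $w$ for large $n$. So all these nodes move by at least $w$, in the same direction.

There is a node within $w$ of $z$ on each side of $z$. Take the one that moves towards $z$. By the intermediate value theorem, $z(u,v|x'')=z$ for some $x''$ on the segment from $x$ to $x'$. Lemma 5.3 at $x''$, together with ($\mathcal S^*$), now gives
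$$|r^Q(s|x)-r^{Q'}(s|x)|\le Cn^{-c}+2Mh^\nu(s^\beta\wedge1),\qquad|\ln s|\le c'L.$$
Apply Lemma 5.1(a) to the positive part of $|r^Q-r^{Q'}|-2Mh^\nu(s^\beta\wedge1)$. Since $\beta>\bar\gamma$, we obtain $|\Psi(r^Q)-\Psi(r^{Q'})|\le Ch^\nu+Cn^{-c}$, and (5.2) yields (2.3). ∎

### 5.2 Proof of Theorem 2.2

Lemmas 5.2 and 5.4 give $\Lambda_{\gamma_1}(w_n^-)\ge cL^{-2}$. The upper bound therefore follows from Theorem 2.1.

For the lower bound, put $S=b^{2/\gamma_1}$. Let $i_0$ be the smallest non-negative integer with $A_2b^{-i_0/\gamma_2}\le1/S$. Let $v_0$ be the first point of $\mathcal U_2$ in $[i_0,\infty)$, and let $\pi=\overline F_2(b^{v_0})\le1/S$. Define $\mathcal Z$ by (5.3), with this $i_0$ and with $J=\lfloor(1+\varepsilon)\gamma_2\log_bn\rfloor$.

The set $\mathcal Z$ has period $\ln b/\gamma_1$. It therefore has a largest gap $(\ln s_-,\ln s_+)$ with $1\le s_-<s_+\le S$, whose length is $w=w_n^+$. Let $\lambda$ attain the maximum in $\Lambda_{\gamma_1}(w)$, put $a=(1-\lambda)s_-+\lambda s_+$, and define
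$$r^1(s)=\frac{s\wedge a}a,\qquad r^0(s)=\frac{(1-\lambda)(s\wedge s_-)+\lambda(s\wedge s_+)}a.$$
The two functions agree outside $(s_-,s_+)$, have slopes at most one, and equal one for $s\ge S$. Since $\Psi_\gamma(\cdot\wedge a)=a^{1-\gamma}/(1-\gamma)$, we have
$$\Psi_{\gamma_1}(r^1)/\Psi_{\gamma_1}(r^0)=e^{\Lambda_{\gamma_1}(w)}.\tag{5.4}$$

For $i=0,1$, define, independently of $x$,
$$H_i(p_1,p_2)=\begin{cases}p_2\,r^i(p_1/p_2),&p_2\le\pi,\\[1mm] \pi r^i(p_1/\pi)+\dfrac{p_2-\pi}{1-\pi}\{p_1-\pi r^i(p_1/\pi)\},&p_2>\pi.\end{cases}$$
To see that $H_i$ is a copula, take $V_2$ uniform. If $V_2\le\pi$, set $V_1=WV_2$ with $W$ independent of $V_2$. Here $W=a$ for $i=1$, while for $i=0$ the variable $W$ equals $s_-$ or $s_+$ with probabilities $(1-\lambda)s_-/a$ and $\lambda s_+/a$. If $V_2>\pi$, draw $V_1$ independently from the distribution function $\{p_1-\pi r^i(p_1/\pi)\}/(1-\pi)$ on $[0,1]$. Then $V_1$ is uniform and $(V_1,V_2)$ has distribution function $H_i$.

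We have $r^i(1)\ge1/S$, and $r_t^i=r^i$ for $t\ge1/\pi$. For smaller $t$, $|r^i_t-r^i|\le s\wedge1$. So ($\mathcal S^*$) holds, for every $\nu$, once $M\ge1/\pi$. For $p\le\pi$,
$$\theta_p^{P_i}=\int_0^\infty r^i(\overline F_1(y)/p)\,dy=(A_1/p)^{\gamma_1}\Psi_{\gamma_1}(r^i).$$
By (5.4), the two targets differ by the factor $e^{\Lambda_{\gamma_1}(w)}$.

Now let $p_1=\overline F_1(b^u)$ and $p_2=\overline F_2(b^v)$, with $u\in\mathcal U_1$, $v\in\mathcal U_2$ and $v<i_0+J$. The difference $H_1-H_0$ at $(p_1,p_2)$ is a multiple of $r^1-r^0$ evaluated at $p_1/(p_2\wedge\pi)$. If $p_1=1$, this argument is at least $S$. Otherwise it equals $e^{z(u,v\vee v_0)}$, and $z(u,v\vee v_0)\in\mathcal Z$. In both cases the difference vanishes. Lemma 5.5 applies with $\tau\le Cnb^{-J/\gamma_2}\le Cn^{-\varepsilon}$ and gives the lower bound.

Finally, let $\omega$ be rational with denominator $q$. Replacing $v$ by $v+q$ changes $v\omega$ by an integer, which can be absorbed in $u$. So $\mathcal Z$ is the same for all $J\ge q$, and $w_n^\pm=w(q)$ for large $n$. The copulas then agree at all grid points, and the recorded data have the same law. ∎

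### 5.3 Proof of Theorem 2.3

Put $m=m_1m_2$, $T=3M\ln b$ and $N=KL$. We choose a large constant $K$, then a small constant $c_1$, and last a small constant $c_0$.

Let $W:\mathbb R\to[0,1]$ be smooth, supported in $[-T,0]$, and equal to one on $[-2T/3,-T/3]$. Let $\varphi\ge0$ be smooth, $1$-periodic and not identically zero, with $\varphi(t)=0$ when $\langle t\rangle\ge1/(4m)$. Define
$$\xi(z|x):=\frac{\gamma_1(x)}{\ln b}\Big(\ln\frac{A_1(x)}{A_2(x)}-z\Big),\qquad\text{so that}\qquad\xi\big(z(u,v|x)\,\big|\,x\big)=u-v\omega(x).$$

Consider coprime integers $a,q$ with $1\le q\le N$. For $u\in\mathcal U_1$ and $v\in\mathcal U_2$, the number $qu-av$ takes at most $m$ values modulo one. Choose $\zeta_{a,q}$ at distance at least $1/(2m)$ from all of them, modulo one, and set
$$g_{a,q}(s|x):=\psi_n(q)\,\big(2-N|q\omega(x)-a|\big)_+\,W(\ln s)\,\varphi\big(q\xi(\ln s|x)-\zeta_{a,q}\big).$$

At a given $x$, at most 18 of these functions are non-zero. Indeed, two distinct active pairs satisfy $1\le|aq'-a'q|<2(q+q')/N$, so at most one has $q\le N/4$. The other fractions $a/q$ lie within $8/N^2$ of $\omega(x)$ and are at least $1/N^2$ apart.

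Let $\chi(t)=(1-t)_+^2$ and $\pi_q=c_1q^{-1/\rho}$. The laws $P_0$ and $P_1$ have the copulas
$$H_0(p_1,p_2)=\frac{p_1p_2}{p_1+p_2-p_1p_2},\qquad H_1(p_1,p_2|x)=H_0(p_1,p_2)+c_0\sum_{a,q}p_2\,\chi\Big(\frac{p_2}{\pi_q}\Big)\,g_{a,q}\Big(\frac{p_1}{p_2}\Big|x\Big).$$

*Step 1: $H_1$ is a copula.* The sum vanishes on the boundary of the unit square, and also unless $s=p_1/p_2\in[e^{-T},1]$. For such $s$, the density of the Clayton copula $H_0$ satisfies
$$\frac{2p_1p_2}{(p_1+p_2-p_1p_2)^3}\ge\frac{2s}{(1+s)^3p_2}\ge\frac{e^{-T}}{4p_2}.$$
The mixed derivative of one summand is
$$\pi_q^{-1}\chi'(p_2/\pi_q)\,\partial_sg_{a,q}-\chi(p_2/\pi_q)\,s\,\partial_s^2g_{a,q}/p_2.$$
It vanishes for $p_2\ge\pi_q$, and otherwise has modulus at most $Cq^2\psi_n(q)/p_2\le C/p_2$. So $H_1$ has a non-negative density if $c_0$ is small.

*Step 2: ($\mathcal S^*$) holds.* For $H_0$ we have $r^0(s)=s/(1+s)$. Also $r^0_t(s)=s/(1+s-s/t)$ for $s\le t$, and $r_t^0(s)=1$ for $s>t$. Hence $0\le r_t^0-r^0\le(s^2\wedge1)/t$. For $H_1$,
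$$r^1=r^0+c_0\sum g_{a,q},\qquad r^1_t=r_t^0+c_0\sum\chi\big(1/(t\pi_q)\big)\,g_{a,q}.$$
The inequality $1-\chi(t)\le2t^\rho$ gives
$$\{1-\chi(1/(t\pi_q))\}\,g_{a,q}\le Cc_1^{-\rho}\,q\,\psi_n(q)\,t^{-\rho}\le Cc_1^{-\rho}t^{-\rho}.$$
As a function of $x$, $g_{a,q}$ is bounded by $C\psi_n(q)$ and has Lipschitz constant at most $CqN\psi_n(q)$. Its $\nu$-Hölder constant is therefore at most $C(qN)^\nu\psi_n(q)\le CK^\nu$.

At most 36 terms are active at two given covariate values, and all terms vanish for $s\notin[e^{-T},1]$. Also $r^1(1|x)=r^0(1)=1/2$. Thus ($\mathcal S^*$) holds with constant $2\le M$ if $c_0$ is small.

If $\omega$ is constant, we use $q^{-2}$ in place of $\psi_n(q)$. The factor $(2-N|q\omega-a|)_+$ is then constant, so the Lipschitz constant of $g_{a,q}$ is at most $C/q$. The other estimates are unchanged.

*Step 3: the recorded data.* Choose $v^*\in\mathcal U_2$ with $0\le v^*-3ML/\ln b\le1$. Then $\overline F_2(b^{v^*}|x)\le e^{2M}n^{-3}$. Let $p_1=\overline F_1(b^u|x)$ and $p_2=\overline F_2(b^v|x)$, with $u\in\mathcal U_1$, $v\in\mathcal U_2$ and $v\le v^*$. Suppose that the summand indexed by $(a,q)$ is non-zero at $(p_1,p_2)$. Then $p_1\le p_2<\pi_q$ and $|q\omega(x)-a|<2/N$.

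If $c_1<e^{-2M}$, then $u,v>0$, because $\overline F_j(1|x)\ge e^{-2M}$. Assumption ($\mathcal D^*$) now gives
$$|\ln(p_1/p_2)-z(u,v|x)|\le C\pi_q^\rho=Cc_1^\rho/q.$$
Consequently, for $K$ large and $c_1$ small,
$$\big|q\xi(\ln(p_1/p_2)|x)-(qu-av)\big|\le Cc_1^\rho+\frac{2v^*}N\le\frac1{4m}.$$
By the choice of $\zeta_{a,q}$, the factor $\varphi$ vanishes, which is a contradiction. So $H_1=H_0$ at all these points, and Lemma 5.5 bounds the total variation distance by $e^{2M}n^{-2}\le1/n$.

*Step 4: the targets.* Fix $x$, let $q=q(N,\omega(x))$, and let $a$ be an integer nearest to $q\omega(x)$. By the minimality of $q$, the integers $a$ and $q$ are coprime. Also $2-N|q\omega(x)-a|\ge1$.

As $z$ runs over $[-2T/3,-T/3]$, the function $q\xi(z|x)$ runs linearly over an interval of length $q\gamma_1(x)M\ge1$. The mean of $\varphi$ over this interval is at least half its mean over a period. All summands are non-negative, so
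$$\Psi_{\gamma_1(x)}(r^1(\cdot|x))-\Psi_{\gamma_1(x)}(r^0)\ge c\,\psi_n(q).$$
Since $\psi_n(q)\ge cL^{-2}$, the error $O(p^c)$ in Lemma 5.1(b) is negligible, and the theorem follows. ∎

### 5.4 Proof of Corollary 2.1

The lower bound in (i) follows from Theorem 2.3 and Lemma 5.5. The upper bound follows from Theorem 2.1 with $\varepsilon=1/2$, Lemmas 5.2 and 5.4, and the monotonicity of $q(\cdot,\omega)$. For constant $\omega$, use only (2.2) and the last sentence of Theorem 2.3.

If $\omega$ is rational, $q(N,\omega)$ is bounded in $N$. If $\omega$ is badly approximable, $q(N,\omega)\asymp N$. For almost every $\omega$, we have $\inf_qq^{1+\delta}\langle q\omega\rangle>0$ for every $\delta>0$ (Khinchin 1964), and then $q(N,\omega)=N^{1+o(1)}$. By ($\mathcal G$), the preimage of a null set under $\omega$ is a null set. This proves (i).

The bounds in Theorems 2.1 and 2.3 hold for all $x$ simultaneously. For (ii) it is therefore enough to find the order of the supremum and of the integral of $\psi_n(q_x)$, where $q_x:=q(N,\omega(x))$ and $N\asymp L$. The supremum is at most $L^{-\nu}$. It is at least $cL^{-\nu}$, because $\omega$ takes a rational value.

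By ($\mathcal G$), the image of Lebesgue measure under $\omega$ has a bounded density with bounded support. Hence the set $\{x:\langle q\omega(x)\rangle\le1/N\}$ has measure at most $C/N$, and
$$\int\psi_n(q_x)\,dx\le\frac CN\sum_{q\le N}\min\{q^{-2},(qL)^{-\nu}\}.$$
For $\nu<1$, splitting the sum at $L^{\nu/(2-\nu)}$ gives $CL^{-2/(2-\nu)}$. For $\nu=1$, the bound is $CL^{-2}\ln L$.

For the converse, ($\mathcal G$) and continuity provide an interval $I$ that is covered by $x_1\mapsto\omega(x)$ for a set of values of the other coordinates of positive measure. Since $\omega$ is Lipschitz, the image density is bounded below on $I$.

For $\ell\ge\ell_0$, the middle half of $I$ contains at least $c\ell^2$ reduced fractions $a/q$ with $q\le\ell$, by the equidistribution of Farey fractions. If $\ell<N/2$, the intervals $\{\omega:|q\omega-a|\le1/N\}$ are disjoint, and each has length at least $2/(\ell N)$. Thus
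$$\mathrm{Leb}\{x:q_x\le\ell\}\ge c\ell/N,\qquad\ell_0\le\ell<N/2.$$
For $\nu<1$, take $\ell=\lceil L^{\nu/(2-\nu)}\rceil$. The integral is then at least $c\psi_n(\ell)\ell/N\ge cL^{-2/(2-\nu)}$. For $\nu=1$, we have $\psi_n(q_x)\ge c/(q_xL)$ and
$$\int\frac{dx}{q_x}=\sum_{\ell\ge1}\frac{\mathrm{Leb}\{x:q_x\le\ell\}}{\ell(\ell+1)}\ge\frac{c\ln N}N.\qquad∎$$

### 5.5 Proofs of the auxiliary results

**Proof of Lemma 5.1.** In (a), $D\le C(s\wedge\delta)$ on $(0,1/\delta]$ and $D\le C$ elsewhere. Hence $\Psi_\gamma(D)\le C(\delta^{1-\gamma}+\delta^\gamma)$.

In (b), the bounds on $\Psi_\gamma(r)$ and on its derivative in $\gamma$ follow from $r\le s\wedge1$ and from $r\ge1/M$ on $[1,\infty)$. Omit $x$ from the notation and substitute $y=y_s:=(A_1/(ps))^{\gamma_1}$ to get
$$\theta_p=\int_0^\infty r_{1/p}(\overline F_1(y)/p)\,dy=(A_1/p)^{\gamma_1}\Psi_{\gamma_1}(f),\qquad f(s):=r_{1/p}(\overline F_1(y_s)/p).$$
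For $s\le p^{-1/2}$ and small $p$, ($\mathcal D^*$) gives $\overline F_1(y_s)/p=s(1+O(p^{\rho/2}))$. So $f\le C(s\wedge1)$ everywhere. By ($\mathcal S^*$) and the Lipschitz property of $r$ in $\ln s$, we also have $|f-r|\le Cp^{\rho/2}$ for $s\le p^{-1/2}$. Now apply (a). ∎

**Proof of Lemma 5.2.** The number $e^{\Lambda_\gamma(w)}$ is the largest ratio of the strictly concave function $a^{1-\gamma}$ to its chord over $[s,se^w]$. This ratio does not depend on $s$. It exceeds one, and it increases when the interval is enlarged.

Put $\kappa(t)=\ln(1-\lambda+\lambda e^t)$. The expression maximized in $\Lambda_\gamma(w)$ is $(1-\gamma)\kappa(w)-\kappa((1-\gamma)w)$. We have $\kappa(0)=0$ and $\kappa''\le1/4$, while $\kappa''(t)=\lambda(1-\lambda)+O(t)$ uniformly in $\lambda$. This gives the upper bound and the equivalent.

Concavity gives $\Pi r\le r$. If $a=(1-\lambda)s_-+\lambda s_+$ lies between consecutive nodes $s_\pm$, then
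$$\Pi(\cdot\wedge a)=(1-\lambda)(\cdot\wedge s_-)+\lambda(\cdot\wedge s_+).$$
Since $\Psi_\gamma(\cdot\wedge a)=a^{1-\gamma}/(1-\gamma)$, the last inequality of the lemma holds for the function $\cdot\wedge a$. Integrate it using (5.1). ∎

**Proof of Lemma 5.3.** Let $B\ni x$ be a dyadic cube with side between $\frac12n^{-\varepsilon/(8d)}$ and $n^{-\varepsilon/(8d)}$. Let $y_1=b^u$ and $y_2=b^v$, with $u$ and $v$ usable at $x$. Then $\ln y_j\asymp L$. By ($\mathcal D^*$), uniformly in $x'\in B$,
$$\overline F_j(y_j|x')=A_j(x)y_j^{-1/\gamma_j(x)}(1+O(n^{-c})),\tag{5.5}$$
and the same holds for $Q$ with its own parameters.

The events $E_0=\{X\in B\}$ and $E_j=E_0\cap\{Y^{(j)}\ge y_j\}$ thus have $P$-probability at least $cn^{-1+\varepsilon/8}$. For $E\in\mathcal E_n$ we have $|\sqrt{Q(E)}-\sqrt{P(E)}|\le2L/\sqrt n$. It follows that
$$|Q(E)-P(E)|\le Cn^{-c}P(E_i)\qquad\text{if }E\in\mathcal E_n,\ E\subset E_i,\ i=0,1,2.\tag{5.6}$$
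Comparing $Q(E_j)/Q(E_0)$ with $P(E_j)/P(E_0)$, we find
$$\ln A_j^Q(x)-\frac{\ln y_j}{\gamma_j^Q(x)}=\ln A_j(x)-\frac{\ln y_j}{\gamma_j(x)}+O(n^{-c}).$$
Using this for two usable thresholds $y_j$ and $by_j$ proves the first claim, after decreasing $c$.

The ratio $P(E_1\cap E_2)/P(E_2)$ is a weighted average, over $x'\in B$, of
$$r_t\big(\overline F_1(y_1|x')/\overline F_2(y_2|x')\,\big|\,x'\big),\qquad t=1/\overline F_2(y_2|x')\ge n^c.$$
By (5.5), ($\mathcal S^*$) and the Lipschitz property in $\ln s$, it equals $r(e^{z(u,v|x)}|x)+O(n^{-c})$. In the same way, and by the first claim, the ratio for $Q$ equals $r^Q(e^{z(u,v|x)}|x)+O(n^{-c})$. By (5.6), the two ratios differ by $O(n^{-c})$. ∎

**Proof of Lemma 5.4.** The set (2.1) has at most $m_1m_2J$ points per period, which gives the lower bound.

Let $q=q(J,\omega)\le J$, and let $a$ be an integer nearest to $q\omega$. As before, $a$ and $q$ are coprime. For $0\le i<q$, we have $|i\omega-ia/q|<1/J\le1/q$, and the numbers $ia/q$ run through all multiples of $1/q$ modulo one. So $\{i\omega:0\le i<q\}+\mathbb Z$ has gaps of at most $3/q$. Multiplied by $\ln b/\gamma_1(x)$, a translate of this set is contained in (2.1). ∎

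**Proof of Lemma 5.5.** By inclusion–exclusion, the two laws of one recorded observation coincide on $\{Y^{(2)}<b^{v^*}\}$. The complement has probability at most $\tau/n$ under both laws, which gives the bound on the total variation distance. The two laws of the recorded sample therefore share a common part of mass at least $1-\tau$. Integrating the triangle inequality with respect to this common part proves the last claim. ∎
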